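# A short proof that matching interdiction is pseudo-polynomial on graphs with bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenklusen showed that edge interdiction for maximum weight matchings can be solved in pseudo-polynomial time on graphs with bounded treewidth. We prove this theorem by a single exchange argument, applied to an algorithm that repeats one step. For a simple graph $G=(V,E)$ with non-negative integer weights and treewidth at most a constant $k$, the algorithm takes $O(|V|(\nu(G)+1)^{2^{k+2}})$ arithmetic operations, where $\nu(G)$ is the maximum weight of a matching. The same bound holds for vertex interdiction, and both problems have fully polynomial approximation schemes on these graphs. A separate counting argument shows that the bound also holds with the exponent $2(k+1)^2+2$.

**Keywords:** Maximum matching; Interdiction; Bounded treewidth; Exchange argument; Approximation scheme

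## 1. Introduction

In this paper, we revisit two problems in which a limited budget is spent on making all matchings of a graph light. An instance consists of an undirected graph $G=(V,E)$, weights $w:E\to\mathbb Z_+$ and a budget $B\in\mathbb Z_+$. Let $\nu(G)$ be the largest weight of a matching in $G$. In the *edge interdiction problem*, edges can be deleted at costs $c^E:E\to\mathbb Z_+$, and we look for a set attaining

$$\nu_B^E(G)=\min\{\nu(G-R)\mid R\subseteq E,\ c^E(R)\le B\}.$$

In the *vertex interdiction problem*, vertices can be deleted at costs $c^V:V\to\mathbb Z_+$, and we look for a set attaining

$$\nu_B^V(G)=\min\{\nu(G[V\setminus R])\mid R\subseteq V,\ c^V(R)\le B\}.$$

Both problems are due to Zenklusen [12, 13], who showed that they are NP-hard already when $G$ consists of isolated edges. The main theorem that we reprove is his result that edge interdiction has a pseudo-polynomial algorithm on graphs with bounded treewidth. We include its vertex version and the resulting fully polynomial approximation scheme (FPTAS). The hardness results and constant-factor approximations of [13] are not treated here.

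Zenklusen's proof, whose details we quote from the preprint [12], runs over a nice tree decomposition. A partial removal set is summarized by a vector of matching weights, one for each subset of a bag. For every node and every budget, a table records which vectors can be realized. Leaf, introduce, forget and join nodes each have their own update rule and correctness statement. For treewidth $k$, the running time is $O(|V|B^2(C+1)^{2^{k+2}})$, where $C$ is an upper bound on the matching weights.

Pan and Schild [8] use this algorithm as a subroutine on planar graphs. Focke et al. [5] use similar vectors for unweighted vertex interdiction and, following an argument of Wahlström, bound their number algebraically. Dinitz and Gupta [3] give a constant-factor approximation for weighted edge interdiction on general graphs. Gima [6] extends Courcelle's theorem by optimality predicates and applies it to several interdiction problems. These predicates may not depend on an outside set such as $R$, so his result does not directly give the theorem considered here.

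Our proof splits the edge set into disjoint parts and keeps a list of partial solutions for each part. The only step is to merge two lists and discard redundant entries. We never determine which vectors are realizable with which budget. It suffices to see that discarding an entry cannot destroy the last optimal solution, and this takes one exchange. No nice decomposition, case distinction by node type or budget-indexed table is needed, and the running time is within the bound quoted above.

The ingredients have known sources. The vector that decides redundancy is Zenklusen's, and Lemma 2, which we prove directly, is essentially the identity he uses at join nodes. What we add is that this identity alone is enough. The splitting of the edge set is a branch decomposition in the sense of Robertson and Seymour [9]. Pruned lists are familiar from the knapsack algorithm of Nemhauser and Ullmann [7], and keeping one best partial solution per equivalence class goes back at least to Bern, Lawler and Wong [1].

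Section 2 fixes notation and describes the order in which parts are merged. Section 3 contains the proof, the vertex version and the FPTAS. Section 4, on which these results do not depend, makes the exponent quadratic in $k$.

## 2. Definitions and notations

Throughout, $k\ge1$ is a constant and $G$ is a simple graph with treewidth at most $k$ and $E\neq\emptyset$. Thus $|E|\le k|V|$. If parallel edges are allowed, Sections 2 and 3 remain valid with $|V|+|E|$ in place of $|V|$ in the running times. Arithmetic operations count as single steps.

For $H\subseteq E$ and $S\subseteq V$, let $\nu(H,S)$ be the largest weight of a matching in $H$ that avoids all vertices of $S$. We put $\nu(H)=\nu(H,\emptyset)$. The *boundary* $\partial F$ of $F\subseteq E$ is the set of vertices that lie both in an edge of $F$ and in an edge outside $F$.

A *tree decomposition* of width at most $k$ is a tree $T$ with a *bag* $X_i\subseteq V$ of size at most $k+1$ at each node $i$. Every edge must be contained in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. Such a decomposition with $O(|V|)$ nodes can be found in $O(|V|)$ time [2]. We use it only for the following standard fact (cf. [9]).

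**Lemma 1.** *The partition of $E$ into single edges can be turned into $\{E\}$ by merging two parts at a time, so that every part $F$ that occurs satisfies $|\partial F|\le k+1$. The $|E|-1$ merges and all boundaries can be computed in $O(|V|)$ time.*

**Proof.** Root $T$ and assign each edge to the highest node whose bag contains it. Visit the nodes bottom-up. At node $i$, merge in any order the single edges assigned to $i$ and the parts completed at the children of $i$.

Let $F$ be one of these parts or a union of several of them. If $e\in F$ and $f\notin F$, then the path in $T$ between the nodes of $e$ and $f$ contains $i$. A common vertex of $e$ and $f$ therefore lies in $X_i$, so $\partial F\subseteq X_i$.

A boundary is updated in constant time by storing, for each $v\in\partial F$, the number of edges of $F$ at $v$, and comparing it with the degree of $v$. ∎

## 3. Matching interdiction on graphs with bounded treewidth

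### 3.1. Exchanging partial solutions

**Lemma 2.** *Let $H,J\subseteq E$ be disjoint, and let $X\subseteq V$ contain every vertex that lies both in an edge of $H$ and in an edge of $J$. Then for all $Z\subseteq V$,*

$$\nu(H\cup J,Z)=\max_{S\subseteq X}\big\{\nu(H,Z\cup S)+\nu(J,Z\cup(X\setminus S))\big\}.\tag{1}$$

**Proof.** A matching in $H$ avoiding $Z\cup S$ and a matching in $J$ avoiding $Z\cup(X\setminus S)$ share no vertex, so their union is a matching avoiding $Z$. Every matching $M$ in $H\cup J$ avoiding $Z$ arises in this way: take for $S$ the vertices of $X$ not covered by $M\cap H$. ∎

The *profile* of a subset $H$ of a part $F$ is the vector $(\nu(H,S))_{S\subseteq\partial F}$. If $H,\tilde H\subseteq F$ have the same profile, then Lemma 2 with $X=\partial F$ and $Z=\emptyset$ gives

$$\nu(H\cup J)=\nu(\tilde H\cup J)\qquad\text{for all }J\subseteq E\setminus F.\tag{2}$$

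### 3.2. The algorithm

Each current part $F$ carries a list of subsets of $F$. A listed set $H$ stands for keeping $H$ and deleting the rest of $F$. Its *price* is $c^E(F\setminus H)$.

> 1. Give each part $\{e\}$ the list consisting of $\emptyset$ and $\{e\}$.
> 2. Perform the merges of Lemma 1. When $F$ and $F'$ are merged, form all unions $H\cup H'$ of a set listed for $F$ and a set listed for $F'$. For each profile that occurs, keep one cheapest union. These sets form the list of $F\cup F'$.
> 3. Among the sets of price at most $B$ in the final list, choose $H$ with smallest $\nu(H)$. Return $E\setminus H$.

**Theorem 1.** *On simple graphs with treewidth at most a constant $k$, the algorithm solves the edge interdiction problem in $O(|V|(\nu(G)+1)^{2^{k+2}})$ time.*

**Proof.** Call a union of one set from each current list a *selection*, and let its price be the sum of their prices. A selection $Q$ is *optimal* if its price is at most $B$ and $\nu(Q)=\nu_B^E(G)$. We claim that an optimal selection always exists.

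At the start, every subset of $E$ is a selection. Replacing two lists by the list of all their unions does not change the selections. Suppose that a set $H$ used by an optimal selection $H\cup J$ is discarded in favour of $\tilde H$. Then $\tilde H\cup J$ is a selection of no greater price, and it is optimal by (2). This proves the claim. At the end there is only one list, so Step 3 returns an optimal removal set.

For the running time, let $N$ be the largest number of distinct vectors $(\nu(H,S))_{S\subseteq X}$, $H\subseteq E$, for any one set $X$ of at most $k+1$ vertices. Such a vector has at most $2^{k+1}$ entries, all in $\{0,\dots,\nu(G)\}$. Hence

$$N\le(\nu(G)+1)^{2^{k+1}},$$

and each merge forms $O(N^2)$ unions.

We store a union by its price, its profile and pointers to its two constituents. Prices add. The profile of $H\cup H'$ is obtained in constant time from (1), with $X=\partial F\cap\partial F'$ and $Z\subseteq\partial(F\cup F')$. Indeed, a vertex of $X\cup Z$ that lies in an edge of $F$ belongs to $\partial F$, and likewise for $F'$, so all terms of (1) are entries of the two stored profiles. Equal profiles are grouped by radix sort. The total time is therefore

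$$O\big(|V|\,(N^2+\nu(G))\big),\tag{3}$$

which is within the stated bound. ∎

**Remark.** In Theorem 1, $\nu(G)$ can be replaced by the optimum $\nu_B^E(G)$. For $K=1,2,4,\dots$, run the algorithm while discarding every set $H$ with $\nu(H)>K$, and stop once the final list contains a set of price at most $B$. This cannot happen for $K<\nu_B^E(G)$. For $K\ge\nu_B^E(G)$, no optimal selection uses a set discarded by the new rule, so the run returns an optimal solution. The time bounds $O(|V|(K+1)^{2^{k+2}})$ grow geometrically, so the last one dominates their sum.

### 3.3. Vertex interdiction

**Theorem 2.** *On simple graphs with treewidth at most a constant $k$, the vertex interdiction problem can be solved in $O(|V|(\nu(G)+1)^{2^{k+2}})$ time.*

**Proof.** For every vertex $v$, add a one-element edge $\{v\}$ of weight zero, called the *plug* of $v$. A matching in an edge set $H$ now means a set of pairwise disjoint edges of $H$ that includes all plugs of $H$. Put $\nu(H,S)=-\infty$ if no such matching avoids $S$. If $H$ consists of $E$ and the plugs of $R\subseteq V$, then $\nu(H)=\nu(G[V\setminus R])$.

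Lemma 1 holds for the enlarged edge set, since each plug lies in a bag. So does Lemma 2, since uniting and splitting matchings preserves the condition on plugs.

Start each ordinary edge $e$ with the list containing only $\{e\}$, and each plug $p$ with the list consisting of $\emptyset$ and $\{p\}$. Let the price of a set be the total cost of its plugged vertices. The initial selections correspond exactly to the sets $R\subseteq V$. The proof of Theorem 1 thus shows that the vertices plugged by the set chosen in Step 3 form an optimal solution.

To count profiles, let $P$ be the set of vertices plugged by $H$, and let $H^\circ$ consist of the ordinary edges of $H$ that avoid $P$. Then $\nu(H,S)$ is $-\infty$ if $S$ meets $P$, and is $\nu(H^\circ,S)$ otherwise. Each part therefore has at most $2^{k+1}N$ profiles, and (3) remains valid. ∎

### 3.4. An approximation scheme

As in [13], we pass to an FPTAS by scaling and rounding. Costs and budget are left unchanged, since the number of operations does not depend on them.

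**Corollary 1.** *On simple graphs with treewidth at most a constant $k$, both interdiction problems have an FPTAS that respects the budget $B$.*

**Proof.** Let $0<\varepsilon\le1$ and $n=|V|$, and let $\mathrm{OPT}$ be the optimal value. For each $\theta\in\{1,2,4,\dots\}$ with $\theta\le\max\{1,w(E)\}$, put

$$\delta=\varepsilon\theta/n,\qquad \hat w(e)=\min\{w(e),3\theta\},\qquad w'(e)=\lfloor \hat w(e)/\delta\rfloor,$$

and solve the problem exactly for the weights $w'$. Evaluate each solution under $w$ by a maximum weight matching algorithm [4], and return the best. Since $w'(e)\le 3n/\varepsilon$, the time is polynomial in the input size and $1/\varepsilon$.

Consider the largest such $\theta$ with $\theta\le\max\{1,\mathrm{OPT}\}$, so that $\mathrm{OPT}<2\theta$. Let $M$ be any matching that survives the removal set found for $\theta$. As $\delta w'\le w$, the optimal value for $w'$ is at most $\mathrm{OPT}/\delta$. Hence

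$$\hat w(M)\le\delta w'(M)+\delta n/2\le \mathrm{OPT}+\varepsilon\theta/2<3\theta.$$

No weight in $M$ was therefore truncated, and $w(M)\le\mathrm{OPT}+\varepsilon\theta/2$. If $\mathrm{OPT}\ge1$, this is at most $(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $\theta=1$, and the integer $w(M)$ is zero. ∎

## 4. Counting profiles

The algorithm handles only profiles that actually occur, so any better bound on $N$ improves (3). Focke et al. [5] obtain an improvement of this kind in the unweighted case by encoding matchings in a small matrix. We follow their idea, using a weighted form of Tutte's matrix [10] and the following theorem of Warren [11, Theorem 3]. Given $m$ real polynomials of degree at most $d$ in $\ell\le m$ variables, their signs form at most $(4\mathrm{e}dm/\ell)^\ell$ distinct vectors at the points where none of them vanishes.

**Lemma 3.** *For constant $k$, we have $N=O\big((\nu(G)+1)^{(k+1)^2+1}\big)$.*

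**Proof.** We may assume $W=\nu(G)\ge1$. Fix $X\subseteq V$ with $q=|X|\le k+1$. We write $A[Y]$ for a principal submatrix, and empty determinants equal one.

Orient the edges and choose algebraically independent reals $x_e$, $e\in E$. For $H\subseteq E$, let $A_H$ be the skew-symmetric $V\times V$ matrix in which each edge $e=(u,v)$ of $H$ contributes $x_et^{w(e)}$ at $(u,v)$ and its negative at $(v,u)$. All other entries are zero. For $S\subseteq X$, expansion into principal minors gives

$$D_{H,S}:=\det\big((I+A_H)[V\setminus S]\big)=\sum_{Y\subseteq V\setminus S}\big(\operatorname{Pf}A_H[Y]\big)^2 .$$

Here the Pfaffian is the sum of $\pm t^{w(M)}\prod_{e\in M}x_e$ over the matchings $M\subseteq H$ that cover exactly $Y$. Its terms do not cancel, by the choice of the $x_e$. Thus $D_{H,S}$ is a polynomial in $t$ of degree $2\nu(H,S)$ with positive leading coefficient. There are finitely many pairs $(H,S)$, so we can fix a real $t>1$ for which all of them satisfy

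$$t^{2\nu(H,S)-1}<D_{H,S}<t^{2\nu(H,S)+1}.\tag{4}$$

Put $y_H=D_{H,X}>0$, and let $C_H$ be the Schur complement of the block indexed by $V\setminus X$ in $I+A_H$. This is an $X\times X$ matrix, and

$$D_{H,S}=y_H\det C_H[X\setminus S]\qquad\text{for all }S\subseteq X.$$

Now regard $y$ and the entries of an $X\times X$ matrix $C$ as $\ell=q^2+1$ variables. Consider the polynomials

$$y\det C[X\setminus S]-t^{2j+1},\qquad S\subseteq X,\quad j=0,\dots,W.$$

There are $m=2^q(W+1)\ge\ell$ of them, each of degree at most $q+1$. By (4), the value at $(y_H,C_H)$ is positive if $j<\nu(H,S)$ and negative otherwise. The signs therefore determine the vector $(\nu(H,S))_{S\subseteq X}$. By Warren's theorem, there are $O((W+1)^{q^2+1})$ such vectors. ∎

The matrices occur only in this count, and the algorithm is unchanged. Inserting Lemma 3 into (3) gives the following bound, whose exponent is smaller than $2^{k+2}$ for $k\ge4$.

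**Theorem 3.** *On simple graphs with treewidth at most a constant $k$, the edge and vertex interdiction problems can be solved in $O\big(|V|(\nu(G)+1)^{2(k+1)^2+2}\big)$ time.*

## 5. Conclusions

On graphs with bounded treewidth, matching interdiction is pseudo-polynomial because partial solutions with equal profiles can be exchanged, and there are only pseudo-polynomially many profiles. The same argument covers edge and vertex removals. We have not determined the best possible exponent, and it would be interesting to know whether an equally simple algorithm attains one that is linear in the treewidth.

## References

[1] M.W. Bern, E.L. Lawler, A.L. Wong, Linear-time computation of optimal subgraphs of decomposable graphs, Journal of Algorithms 8 (1987) 216–235.

[2] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM Journal on Computing 25 (1996) 1305–1317.

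[3] M. Dinitz, A. Gupta, Packing interdiction and partial covering problems, in: Proceedings of IPCO 2013, pp. 157–168.

[4] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, Journal of Research of the National Bureau of Standards 69B (1965) 125–130.

[5] J. Focke, F. Frei, S. Li, D. Marx, P. Schepper, R. Sharma, K. Węgrzycki, Hitting meets packing: How hard can it be?, arXiv:2402.14927, 2024.

[6] T. Gima, Extending Courcelle's theorem with optimality predicates, arXiv:2608.20175, 2026.

[7] G.L. Nemhauser, Z. Ullmann, Discrete dynamic programming and capital allocation, Management Science 15 (1969) 494–505.

[8] F. Pan, A. Schild, Interdiction problems on planar graphs, arXiv:1305.1407, 2013.

[9] N. Robertson, P.D. Seymour, Graph minors. X. Obstructions to tree-decomposition, Journal of Combinatorial Theory, Series B 52 (1991) 153–190.

[10] W.T. Tutte, The factorization of linear graphs, Journal of the London Mathematical Society 22 (1947) 107–111.

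[11] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society 133 (1968) 167–178.

[12] R. Zenklusen, Matching interdiction, preprint, arXiv:0804.3583, 2008.

[13] R. Zenklusen, Matching interdiction, Discrete Applied Mathematics 158 (2010) 1676–1690.
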